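\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\db}{\overline{\partial}}
\newcommand{\Fock}{\mathcal{F}^2(\C)}
\newcommand{\Av}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\title[Tensorization of stable phase retrieval]{Tensorization of stable phase retrieval, with dimension-free bounds in polyanalytic Fock spaces}
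\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a tensorization principle for local stable phase retrieval. Suppose that each of the complex spaces $E_j\subset L^2(\mu_j)$ is stable at the constant function, to first order and against vector-valued competitors. Then
\[
 \norm{h-\E h}_2\lesssim\inf_{c\in\R}\norm{\abs h-c}_2,
 \qquad h\in E_1\otimes\dots\otimes E_n,
\]
with a constant independent of $n$. No analyticity is assumed. We deduce dimension-free $L^2$ stability for the short-time Fourier transform when the window and the signal are tensor products of finite Hermite expansions. We also obtain stability at all rank-one tensors, uniformly in the order, for products of informationally complete frames, and we characterize the complex random variables whose multi-affine polynomials satisfy the inequality above. The principle is false over the real numbers.
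\end{abstract}

\maketitle

\section{Introduction}

The short-time Fourier transform (STFT) with a window $g\in L^2(\R^d)$ of norm one is the isometry from $L^2(\R^d)$ into $L^2(\R^{2d})$ given by
\[
 V_gf(x,\omega)=\int_{\R^d}f(t)\overline{g(t-x)}\ee^{-2\pi\ii t\cdot\omega}\dd t;
\]
see \cite{Groechenig}. It does \emph{local stable phase retrieval} at $f$, with constant $M$, if
\begin{equation}
 \inf_{\abs\lambda=1}\norm{h-\lambda f}_{L^2(\R^d)}
 \leq M\norm{\abs{V_gh}-\abs{V_gf}}_{L^2(\R^{2d})}
 \qquad\text{for all }h\in L^2(\R^d).
 \label{eq:stft-stability}
\end{equation}
No constant works for all $f$ \cite{CCD,AG}, and for a dense set of $f$ there is no constant at all \cite{AAFG}. With a stronger norm on the right, stability for the Gaussian window is governed by the connectivity of the spectrogram \cite{ADGY,GR}.

The first instances of \eqref{eq:stft-stability} itself are due to Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT}. They treat Hermite windows and finite Hermite expansions $f$, with a constant that depends on $f$, $g$ and $d$. The model case, in which $d=1$ and $f=g$ is the Gaussian, concerns the Fock space $\Fock$ of entire functions in $L^2(\gamma)$, where $\mathrm d\gamma=\pi^{-1}\ee^{-\abs z^2}\dd A$ and $A$ is area measure. For this space Bortolotto and Ramos \cite{BR} gave a short proof of
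\begin{equation}
 \norm{F^2-F(0)^2}_{L^2(\gamma)}\leq C\inf_{c\in\R}\norm{\abs F^2-c}_{L^2(\gamma)}.
 \label{eq:BR}
\end{equation}
They compare their argument with the energy methods of Gross \cite{Gross} and Carlen \cite{Carlen} for logarithmic Sobolev inequalities. They also point out that it depends on the Cauchy--Riemann equations, and so does not reach the polyanalytic spaces that belong to the other Hermite windows.

The comparison suggests a question. The logarithmic Sobolev inequality passes to products with no loss in the constant. This is why it is dimension-free, and why it is as much a fact about discrete product spaces as about the Gaussian. Does stable phase retrieval have the same property, and can a product structure take the place of analyticity?

To formulate the question, let $\mu$ be a probability measure, write $\E$ for its integral and $\norm\cdot_p$ for the norm of $L^p(\mu)$, and let $E\subset L^2(\mu)$ be a closed complex subspace containing the constants. We consider the inequality
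\begin{equation}
 \norm{h-\E h}_2\leq K\inf_{c\in\R}\norm{\abs h-c}_2,\qquad h\in E,
 \label{eq:S}
\end{equation}
that is, $\Var h\leq K^2\Var\abs h$. For the STFT at a unit vector $f$ with $V_gf\neq0$ almost everywhere, one takes
\begin{equation}
 \mathrm d\mu=\abs{V_gf}^2\dd x\dd\omega,\qquad E=\{V_gh/V_gf:h\in L^2(\R^d)\}.
 \label{eq:stft-model}
\end{equation}
If $E_1,\dots,E_n$ satisfy \eqref{eq:S}, the Efron--Stein inequality \cite{ES} shows that their Hilbert tensor product satisfies it with constant $K\sqrt n$. For real subspaces the dependence on $n$ cannot be removed (Section~\ref{sec:limits}). We show that for complex subspaces it can, under two conditions on the individual factors. Put
\[
 \Theta(t):=\frac{t^2}{1+t},\qquad t\geq0,
\]
and let $\abs\cdot$ denote the Euclidean norm on $\C^r$. The conditions are
\begin{align}
 \norm u_2&\leq K\norm{\re u}_2
 &&\text{for all }u\in E\text{ with }\E u=0,\tag{L}\label{eq:L}\\
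 \norm{\Theta(\abs{H-\E H})}_2&\leq K\norm{\abs H-1}_2
 &&\text{for all }r\geq1\text{ and }H\in E^r.\tag{V}\label{eq:V}
\end{align}
Condition \eqref{eq:L} is necessary for \eqref{eq:S}, as one sees by taking $h=1+\varepsilon u$ and $\varepsilon\to0$. Condition \eqref{eq:V} is stability against vector-valued competitors, or mixed states. The function $\Theta$ is the natural gauge there, since $\abs H-1$ is comparable to $\Theta(\abs v)$ when $H=(1,v)$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For $1\leq j\leq n$, let $\mu_j$ be a probability measure, and let $E_j\subset L^2(\mu_j)$ be a closed complex subspace that contains the constants and satisfies \eqref{eq:L} and \eqref{eq:V} with a constant $K\geq1$. Then every $h\in E_1\otimes\dots\otimes E_n\subset L^2(\mu_1\otimes\dots\otimes\mu_n)$ satisfies
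\begin{align}
 \norm{h-\E h}_2&\leq CK^2\inf_{c\in\R}\norm{\abs h-c}_2,\label{eq:main}\\
 \inf_{\abs\lambda=1}\norm{h-\lambda}_2&\leq CK^2\norm{\abs h-1}_2.\label{eq:main-stability}
\end{align}
\end{theorem}

We verify the hypotheses for the STFT. Let $\mathcal P$ be the set of finite linear combinations of Hermite functions that have norm one in $L^2(\R)$.

\begin{theorem}\label{thm:stft}
There is a function $M\colon\mathcal P\times\mathcal P\to(0,\infty)$ such that, for every $d\geq1$ and all $f_j,g_j\in\mathcal P$, the estimate \eqref{eq:stft-stability} holds for
\[
 f=f_1\otimes\dots\otimes f_d,\qquad g=g_1\otimes\dots\otimes g_d,
\]
with the constant $\max_jM(f_j,g_j)$.
\end{theorem}

For example, if the signal and the window are Hermite functions with multi-indices $\alpha$ and $\kappa$, then the constant depends only on the largest entry of $\alpha$ and $\kappa$. It is independent of $d$ and of the total degrees $\abs\alpha$ and $\abs\kappa$, which may be of order $d$. The competitor $h$ is arbitrary.

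Theorem~\ref{thm:main} applies equally to discrete measurements. A \emph{Parseval frame} for $\C^q$ is a measurable family of nonzero vectors $\varphi_x$, indexed by a $\sigma$-finite measure space $(\Omega,\nu)$, for which $Tf(x):=\ip f{\varphi_x}$ is an isometry into $L^2(\nu)$. It is \emph{informationally complete} if the function $x\mapsto\ip{X\varphi_x}{\varphi_x}$, known almost everywhere, determines the Hermitian matrix $X$. Equivalently, there is $\Lambda\geq1$ such that
\begin{equation}
 \norm X_{\mathrm{op}}\leq\Lambda\int_\Omega\abs{\ip{X\varphi_x}{\varphi_x}}\dd\nu(x)
 \qquad\text{for all Hermitian }X.
 \label{eq:IC}
\end{equation}

\begin{corollary}\label{cor:frames}
Let $T_1,\dots,T_n$ be given by Parseval frames satisfying \eqref{eq:IC}, and let $T=T_1\otimes\dots\otimes T_n$. For every rank-one tensor $f=f_1\otimes\dots\otimes f_n$ and every tensor $h$,
\[
 \inf_{\abs\lambda=1}\norm{h-\lambda f}\leq C\Lambda^2\norm{\abs{Th}-\abs{Tf}}_{L^2},
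\]
where $C$ is an absolute constant.
\end{corollary}

This covers the discrete STFT on $(\mathbb Z/q\mathbb Z)^n$ with window $g^{\otimes n}$, whenever $V_gg$ has no zeros. In quantum terms, one fixed informationally complete rank-one measurement, applied at every site, separates each product state from each other pure state, and the Hellinger distance between the outcomes is comparable to the distance between the states for any number of sites. For arbitrary pairs of states the known lower bounds decay exponentially in $n$ \cite{LW}, as they must even for pure states (Section~\ref{sec:limits}).

For two-dimensional factors we obtain a characterization. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

\begin{corollary}\label{cor:random}
Let $\xi_1,\xi_2,\dots$ be independent copies of a nonconstant square-integrable complex random variable $\xi$. There is $K<\infty$ such that
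\[
 \Var p(\xi_1,\dots,\xi_n)\leq K\Var\abs{p(\xi_1,\dots,\xi_n)}
\]
for all $n$ and all multi-affine complex polynomials $p$ if and only if the law of $\xi$ is not supported on a circle or a line.
\end{corollary}

The proof of Theorem~\ref{thm:main} has three steps. Condition \eqref{eq:V} and a telescoping sum show that the individual variables have square-summably small influence on $h$. Condition \eqref{eq:L} provides martingale differences that correlate with those of $h$ and are orthogonal to the conjugate spaces $\overline{E_j}$; this orthogonality replaces the Cauchy--Riemann equations. A discrete integration by parts then bounds the energy $J$ of this martingale by a multiple of $\norm{\abs h-1}_2J^{1/2}$. An inequality of this shape also closes the proof in \cite{BR}, and we take from the same paper the use of discs of radius about $1/\abs z$ in the proof of Theorem~\ref{thm:stft}.

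\subsection*{LLM usage} This paper was written by a large language model. Its proofs have not been checked in a proof assistant.

\section{Main argument}\label{sec:main}

Inner products are linear in the first variable. The function $\Theta$ is convex and increasing, and for $s,t\geq0$,
\begin{equation}
\begin{gathered}
 \Theta(t)\leq\min(t,t^2)\leq2\Theta(t),\qquad
 \Theta(st)\leq\max(s,s^2)\,\Theta(t),\\
 \Theta(s+t)\leq2\Theta(s)+2\Theta(t).
\end{gathered}
\label{eq:theta}
\end{equation}

Assume the hypotheses of Theorem~\ref{thm:main}. By density, we may take $h$ to be a finite sum of elementary tensors. Write $\E_j$ for integration in the variable $x_j$ and $\E_{>j}$ for integration in $x_{j+1},\dots,x_n$. Set
\[
 \delta:=\norm{\abs h-1}_2,\qquad b_j:=\E_jh,\qquad v_j:=h-b_j,
\]
and define the following functions of $x_1,\dots,x_j$:
\[
 d_j:=\E_{>j}v_j,\qquad
 s_j:=\bigl(\E_{>j}\abs{v_j}^2\bigr)^{1/2},\qquad
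 q_j:=\bigl(\E_{>j}\abs h^2\bigr)^{1/2}.
\]
The $d_j$ are the martingale differences of $h$, so that $\norm{h-\E h}_2^2=\sum_j\norm{d_j}_2^2$. Also $q_0=\norm h_2$, $q_n=\abs h$ and $\E_jq_j^2=q_{j-1}^2$. Finally, let $\chi_j$ be the indicator of the event that $q_i\leq2$ for all $0\leq i<j$. It depends only on $x_1,\dots,x_{j-1}$.

Our first lemma bounds the influence of the single variables, and shows that little is lost by inserting $\chi_j$.

\begin{lemma}\label{lem:influence}
We have
\[
 \sum_{j=1}^n\E\bigl[\chi_j\Theta(s_j)^2\bigr]\leq8K^2\delta^2,
 \qquad
 \sum_{j=1}^n\E\bigl[(1-\chi_j)\abs{d_j}^2\bigr]\leq4\delta^2.
\]
\end{lemma}

\begin{proof}
Fix $x_1,\dots,x_{j-1}$ such that $c:=q_{j-1}\in(0,2]$. The function
\[
 H(x_j):=c^{-1}h(x_1,\dots,x_j,\cdot\,)
\]
takes values in a finite-dimensional subspace of $L^2(\mu_{j+1}\otimes\dots\otimes\mu_n)$. After choosing an orthonormal basis there, it is an element of $E_j^r$ with $\abs H=q_j/c$ and $\abs{H-\E_jH}=s_j/c$. Since $c\,\Theta(s/c)=s^2/(c+s)\geq\Theta(s)/2$, condition \eqref{eq:V} gives
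\[
 \E_j\Theta(s_j)^2\leq4K^2\E_j(q_j-c)^2=8K^2c\,(c-\E_jq_j)\leq16K^2(q_{j-1}-\E_jq_j).
\]
If $q_{j-1}=0$, the left side vanishes. The right side is always nonnegative, by Cauchy--Schwarz. We may therefore multiply the left side by $\chi_j$, integrate, and sum. The right side telescopes to $16K^2(\norm h_2-\norm h_1)$, and the first estimate follows from
\[
 2\norm h_2-2\norm h_1\leq1+\norm h_2^2-2\norm h_1=\delta^2.
\]

For the second estimate, let $A_i$ be the event that $i$ is the first index with $q_i>2$. On $A_i$ we have
\[
 q_i\leq2(q_i-1)\leq2\bigl(\E_{>i}(\abs h-1)^2\bigr)^{1/2}.
\]
Since $1-\chi_j=\sum_{i<j}1_{A_i}$ and $\sum_{j>i}\E_{>i}\abs{d_j}^2\leq q_i^2$, the sum in question is at most
\[
 \sum_i\E[1_{A_i}q_i^2]\leq4\sum_i\E\bigl[1_{A_i}(\abs h-1)^2\bigr]\leq4\delta^2.\qedhere
\]
\end{proof}

Let $\Pi_j$ be the orthogonal projection of $L^2(\mu_j)$ onto the orthogonal complement of $\overline{E_j}=\{\overline w:w\in E_j\}$, acting in the variable $x_j$. Define
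\[
 m_j:=\chi_j\Pi_jd_j,\qquad J:=\sum_j\norm{m_j}_2^2,\qquad
 M:=\sum_jm_j,\qquad S:=\sum_j\overline{m_j}\,b_j.
\]
Thus $m_j$ is a function of $x_1,\dots,x_j$, and
\begin{equation}
 \E_j[m_jw]=0\quad\text{for all }w\in E_j,
 \qquad
 \E_j[\overline{m_j}\,d_j]=\E_j\abs{m_j}^2.
 \label{eq:CR}
\end{equation}
The terms of $S$ are not martingale differences, because $b_j$ depends on the variables after $x_j$. The main point of the next lemma is that they are orthogonal all the same.

\begin{lemma}\label{lem:orthogonality}
We have
\[
 \sum_j\E\bigl[\chi_j\abs{d_j}^2\bigr]\leq K^2J,\qquad
 \norm M_2^2=J,\qquad \norm S_2^2\leq4J.
\]
\end{lemma}

\begin{proof}
If $u,w\in E_j$ have mean zero, then \eqref{eq:L}, applied to $u+w$ and to $\ii(u-w)$, gives
\[
 \norm{u+\overline w}_2^2=\norm{\re(u+w)}_2^2+\norm{\im(u-w)}_2^2
 \geq\frac{\norm{u+w}_2^2+\norm{u-w}_2^2}{K^2}\geq\frac{\norm u_2^2}{K^2}.
\]
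Adding a constant to $w$ only increases the left side. Hence
$\norm{\Pi_ju}_2=\operatorname{dist}(u,\overline{E_j})\geq\norm u_2/K$.
Applying this to $d_j$, with the earlier variables fixed, proves the first claim. The second holds because $\E_jm_j=0$.

For the third, $b_j$ does not depend on $x_j$ and $\E_{>j}\abs{b_j}^2\leq q_{j-1}^2$. Since $m_j$ vanishes where $q_{j-1}>2$,
\[
 \norm{\overline{m_j}\,b_j}_2^2\leq\E\bigl[\abs{m_j}^2q_{j-1}^2\bigr]\leq4\norm{m_j}_2^2.
\]
Now let $i<j$. Neither $m_i$ nor $b_j$ depends on $x_j$, while $b_i$ belongs to $E_j$ as a function of $x_j$. By \eqref{eq:CR},
\[
 \ip{\overline{m_i}\,b_i}{\overline{m_j}\,b_j}
 =\E\bigl[\overline{m_i}\;\overline{b_j}\;\E_j[m_jb_i]\bigr]=0.\qedhere
\]
\end{proof}

We shall measure the distance to the unit circle with the bounded function $\Phi$ below. With $\partial,\db$ the Wirtinger derivatives, put
\[
 \Phi(w):=2\,\frac{\abs w^2-1}{\abs w^2+1},\qquad
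 \Psi(w):=w\,\partial\Phi(w)=\frac{4\abs w^2}{(1+\abs w^2)^2}=1-\frac{\Phi(w)^2}4.
\]
Directly from the definition,
\begin{equation}
 \abs{\Phi(w)}\leq2,\qquad
 \max(1,\abs w)\,\abs{\Phi(w)}\leq3\bigl\lvert\abs w-1\bigr\rvert.
 \label{eq:phi}
\end{equation}

\begin{lemma}\label{lem:taylor}
There is an absolute constant $C$ such that, for all $b,v\in\C$, the quantity
\[
 e(b,v):=b\bigl(\Phi(b+v)-\Phi(b)-\db\Phi(b)\,\overline v\bigr)-v\,\Psi(b+v)
\]
satisfies $\abs{e(b,v)}\leq C\min(\abs v,\abs v^2)$.
\end{lemma}

\begin{proof}
For $\abs v\leq1$, write
\[
 e(b,v)=b\bigl(\Phi(b+v)-\Phi(b)-\partial\Phi(b)v-\db\Phi(b)\overline v\bigr)
 +v\bigl(\Psi(b)-\Psi(b+v)\bigr).
\]
The second derivatives of $\Phi$ at $w$ are $O((1+\abs w)^{-4})$ and $\Psi$ is Lipschitz. Hence both terms are $O(\abs v^2)$, uniformly in $b$.

For $\abs v>1$, note that $\abs{w\,\db\Phi(w)}=\Psi(w)\leq1$, so that only $\abs b\,\abs{\Phi(b+v)-\Phi(b)}$ has to be estimated. If $\abs b\leq2\abs v$, it is at most $8\abs v$. Otherwise $\abs b\leq2\abs w$ for $w$ on the segment from $b$ to $b+v$. Then $\abs b\,\abs{\nabla\Phi(w)}\leq4\Psi(w)\leq4$ on that segment, and we get the bound $4\abs v$.
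\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
 Y:=\sum_j\overline{m_j}\,v_j=\overline M h-S.
\]
Since $\E_{>j}v_j=d_j$, the second identity in \eqref{eq:CR} gives $\E Y=J$.

The first identity in \eqref{eq:CR} gives $\E_j\overline{m_j}=0$ and $\E_j[\overline{m_j}\,\overline{v_j}]=0$. As $b_j$ does not depend on $x_j$, it follows that
\[
 \E\bigl[\overline{m_j}\,b_j\Phi(b_j)\bigr]=0,\qquad
 \E\bigl[\overline{m_j}\,b_j\,\db\Phi(b_j)\,\overline{v_j}\bigr]=0.
\]
Because $b_j+v_j=h$, summing over $j$ yields the integration by parts formula
\begin{equation}
 \E[S\,\Phi(h)]-\E[Y\Psi(h)]=\mathcal E,
 \qquad
 \mathcal E:=\sum_j\E\bigl[\overline{m_j}\,e(b_j,v_j)\bigr].
 \label{eq:ibp}
\end{equation}
Each integrand here is a product of two $L^2$ functions and a bounded function. By Lemma~\ref{lem:taylor} and \eqref{eq:theta},
\[
 \E_{>j}\abs{e(b_j,v_j)}\leq C\min(s_j,s_j^2)\leq2C\,\Theta(s_j).
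\]
Cauchy--Schwarz and Lemma~\ref{lem:influence} therefore give
\[
 \abs{\mathcal E}\leq CJ^{1/2}\Bigl(\sum_j\E\bigl[\chi_j\Theta(s_j)^2\bigr]\Bigr)^{1/2}
 \leq CK\delta J^{1/2}.
\]

We now insert $1=\Psi+\Phi^2/4$ into $J=\E Y$ and use \eqref{eq:ibp}:
\[
 J=\E[S\,\Phi(h)]-\mathcal E+\frac14\E\bigl[(\overline Mh-S)\,\Phi(h)^2\bigr].
\]
By \eqref{eq:phi}, both $\Phi(h)$ and $h\Phi(h)$ have $L^2$ norm at most $3\delta$. Hence, by Lemma~\ref{lem:orthogonality},
\[
 J\leq3\delta\norm S_2+\abs{\mathcal E}+\frac{3\delta}2\bigl(\norm M_2+\norm S_2\bigr)
 \leq CK\delta J^{1/2}.
\]
Since $J$ is finite, $J\leq CK^2\delta^2$. Lemmas~\ref{lem:influence} and~\ref{lem:orthogonality} now give
\[
 \norm{h-\E h}_2^2=\sum_j\norm{d_j}_2^2\leq K^2J+4\delta^2\leq CK^4\delta^2.
\]
For $h\neq0$ the infimum in \eqref{eq:main} is attained at $c=\E\abs h>0$, so \eqref{eq:main} follows on applying this estimate to $h/c$. Finally,
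\[
 \inf_{\abs\lambda=1}\norm{h-\lambda}_2\leq\norm{h-\E h}_2+\bigl\lvert\abs{\E h}-1\bigr\rvert
 \leq2\norm{h-\E h}_2+\delta,
\]
which gives \eqref{eq:main-stability}.
\end{proof}

\subsection{Proof of the statements on frames and random variables}\label{sec:lift}

From now on we work with a single space $E\subset L^2(\mu)$. We use the usual lifting of phase retrieval to operators \cite{BBCE}. For $v,w\in E$, let $v\otimes w$ denote the operator $\ip\cdot wv$ on $E$. The rule $v\otimes w\mapsto v\overline w$ extends to a bounded linear map $X\mapsto\widetilde X$ from the trace class of $E$ to $L^1(\mu)$. If $u\in E$ has mean zero, then
\begin{equation}
 X_u:=u\otimes1+1\otimes u\qquad\text{satisfies}\qquad X_u1=u,\quad\widetilde{X_u}=2\re u.
 \label{eq:Xu}
\end{equation}

Given $H\in E^r$, write
\begin{equation}
 \delta:=\norm{\abs H-1}_2,\quad a:=\E H,\quad v:=H-a,\quad u:=\ip va_{\C^r},\quad\beta:=\abs a^2-1.
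 \label{eq:notation}
\end{equation}
If $\delta\geq1$, then $\norm{\Theta(\abs v)}_2\leq\norm H_2\leq2\delta$. So in checking \eqref{eq:V} we may assume $\delta\leq1$, and then $\abs a\leq2$ and $\norm v_2\leq2$. The function $u$ lies in $E$ and has mean zero, and
\begin{equation}
 \abs H^2-1=\beta+2\re u+\abs v^2.
 \label{eq:expand}
\end{equation}
Since $\abs H+1\leq3+\abs v$, this gives the pointwise bound
\begin{equation}
 \Theta(\abs v)\leq3\bigl\lvert\abs H-1\bigr\rvert+\abs\beta+2\abs u.
 \label{eq:pointwise}
\end{equation}
Writing $H_l,v_l$ for the components of $H,v$, we associate with $H$ the operator
\begin{equation}
 Z_H:=\sum_{l=1}^rH_l\otimes H_l-1\otimes1=\beta\,1\otimes1+X_u+\sum_{l=1}^rv_l\otimes v_l.
 \label{eq:ZH}
\end{equation}
It satisfies
\begin{equation}
 Z_H1=\beta+u,\qquad\norm{\widetilde{Z_H}}_1=\norm{\abs H^2-1}_1\leq3\delta.
 \label{eq:ZH-facts}
\end{equation}

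\begin{lemma}\label{lem:IC}
Suppose that $\Lambda\geq1$ and $\norm X_{\mathrm{op}}\leq\Lambda\norm{\widetilde X}_1$ for all Hermitian operators $X$ of finite rank on $E$. Then \eqref{eq:L} and \eqref{eq:V} hold with $K=12\Lambda$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:L} follows from \eqref{eq:Xu}. For \eqref{eq:V}, the functions $\beta$ and $u$ are orthogonal, so \eqref{eq:ZH-facts} shows that each has norm at most $3\Lambda\delta$. Now apply \eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frames}]
By Fubini's theorem, for Lebesgue-almost every $f_j$ the function $T_jf_j$ is nonzero $\nu_j$-almost everywhere. By continuity and homogeneity, it is enough to consider such $f_j$, of norm one. Put $\mu_j=\abs{T_jf_j}^2\nu_j$. The map $h\mapsto T_jh/T_jf_j$ is unitary onto a subspace $E_j\subset L^2(\mu_j)$, and it sends $f_j$ to $1$. It turns \eqref{eq:IC} into the hypothesis of Lemma~\ref{lem:IC}. The corollary is then \eqref{eq:main-stability} for the function $Th/Tf$.
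\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Let $E=\operatorname{span}\{1,\xi\}$, so that $E^{\otimes n}$ consists of the multi-affine polynomials. For a nonzero Hermitian $X$ on $E$ we have
\[
 \widetilde X=c_0+\re(c_1\xi)+c_2\abs\xi^2,
\]
with $c_0,c_2\in\R$ and $c_1\in\C$ not all zero. This can vanish only when $\xi$ lies on a certain circle or line. If no circle or line supports $\xi$, then $X\mapsto\norm{\widetilde X}_1$ is a norm on a finite-dimensional space, and Lemma~\ref{lem:IC} and Theorem~\ref{thm:main} apply.

Conversely, if $\xi$ lies on a circle with center $z_0$, then $\xi-z_0$ is nonconstant and has constant modulus. If $\xi$ lies on a line, then a nonzero multiple of $\xi-\E\xi$ is purely imaginary, and the necessary condition \eqref{eq:L} fails.
\end{proof}

\subsection{Proof of the STFT stability statement}

Fix $f,g\in\mathcal P$. We prove that the space \eqref{eq:stft-model} satisfies \eqref{eq:L} and \eqref{eq:V}. In this subsection constants may depend on $f$ and $g$, but never on the number $r$ of components.

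Let $\mathsf h_l$ be the Hermite functions and let $D:=\partial-\overline z$. If $F\in\Fock$ is the Bargmann transform of $h\in L^2(\R)$, normalized so that $\mathsf h_l$ corresponds to $z^l/\sqrt{l!}$, then
\[
 V_{\mathsf h_l}h(x,-\omega)=\ee^{\pi\ii x\omega}\,\ee^{-\abs z^2/2}\,\frac{D^lF(z)}{\sqrt{l!}},
 \qquad z=\sqrt\pi\,(x+\ii\omega);
\]
see \cite{GL,AF}. Thus $g$ determines a nonzero polynomial $p$, of degree $k$ say, and $f$ corresponds to a polynomial $F_0$, of degree $k'$ say, such that
\[
 E=\{p(D)F/P:F\in\Fock\},\qquad P:=p(D)F_0,\qquad
 \mathrm d\mu=\pi^{-1}W^2\dd A,
\]
where $W:=\abs P\ee^{-\abs z^2/2}$. The bound $\abs{V_gh}\leq\norm h_{L^2}$ becomes
\begin{equation}
 W(z)\abs{u(z)}\leq\norm u_2,\qquad u\in E,\quad P(z)\neq0.
 \label{eq:evaluation}
\end{equation}
The function $P$ is a polynomial in $z$ and $\overline z$, whose part of highest total degree is a nonzero multiple of $z^{k'}\overline z^{\,k}$. It may vanish on curves, but its zero set is bounded and has area zero. We fix $R_0\geq16$ such that, for $\abs z\geq R_0$ and $\abs{\zeta-z}\leq1$,
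\begin{equation}
 P(z)\neq0,\qquad\abs{\db P(z)}\leq\abs{P(z)},\qquad\tfrac12\leq\abs{P(\zeta)/P(z)}^2\leq2.
 \label{eq:P}
\end{equation}
We write $\norm\cdot_{\leq R}$ and $\norm\cdot_{>R}$ for the $L^2(\mu)$ norms over $\{\abs z\leq R\}$ and $\{\abs z>R\}$.

Bounded regions will be handled by compactness, using two standard facts. For the second, compare \cite{KLSW}.

\begin{lemma}\label{lem:soft}
If $u_i\to0$ weakly in $E$, then $\norm{u_i}_{\leq R}\to0$ for every $R$. If $X$ is a Hermitian trace class operator on $E$ and $\widetilde X=0$, then $X=0$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:evaluation} and dominated convergence. For the second, diagonalize $X$. We obtain $(\lambda_l)\in\ell^1$ and orthonormal $\phi_l\in L^2(\R)$ with $\sum_l\lambda_l\abs{V_g\phi_l}^2=0$. Up to a rotation of the plane, the Fourier transform of $\abs{V_g\phi}^2$ is $V_\phi\phi\cdot\overline{V_gg}$. Since $g\in\mathcal P$, the function $V_gg$ is nonzero almost everywhere, so $\sum_l\lambda_lV_{\phi_l}\phi_l=0$. By Moyal's identity the functions $V_{\phi_l}\phi_l$ are orthonormal, and hence all $\lambda_l$ vanish.
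\end{proof}

For $\abs z>R_0+1$, let $B_z$ be the disc with center $z$ and radius $8/\abs z$, and let $\Av\phi(z)$ be the area average of $\phi$ over the concentric disc $2B_z$ of twice that radius. If $\zeta\in2B_z$, then $W(\zeta)$ is comparable to $W(z)$ and $\abs\zeta$ is comparable to $\abs z$. So Jensen's inequality and Fubini's theorem give, for $\phi\geq0$ and for both $\theta(t)=t$ and $\theta=\Theta$,
\begin{equation}
 \norm{\theta(\Av\phi)}_{>R_0+1}\leq C\norm{\theta(\phi)}_{>R_0}.
 \label{eq:average}
\end{equation}
For $v\in E^r$ put
\[
 v^*(z):=\sup_{B_z}\bigl(\abs v+\abs{\db v}\bigr).
\]
The next lemma says that $\db v$ is no larger than $v$ on average. Since $B_z$ is small, $v$ is then almost holomorphic on $B_z$.

\begin{lemma}\label{lem:dbar}
For $v\in E^r$, and for both $\theta(t)=t$ and $\theta=\Theta$,
\[
 \norm{\theta(v^*)}_{>R_0+1}\leq C\norm{\theta(\abs v)}_2.
\]
\end{lemma}

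\begin{proof}
We begin with an interior estimate. If $U=\sum_{l\leq k}\overline z^{\,l}F_l$ with $F_l\colon\C\to\C^r$ entire, then
\begin{equation}
 t^l\abs{\db^{\,l}U(\zeta)}\leq Ct^{-2}\int_{B(\zeta,t)}\abs U\dd A,\qquad0\leq l\leq k.
 \label{eq:interior}
\end{equation}
Indeed, we may assume $r=1$ by pairing with a unit vector, and $\zeta=0$, $t=1$ by an affine change of variable. The mean of $U(s\ee^{\ii\vartheta})\ee^{\ii l\vartheta}$ over $\vartheta$ is a polynomial in $s$ of degree at most $2k$, whose coefficient of $s^l$ is $\db^{\,l}U(0)/l!$. So \eqref{eq:interior} follows from the equivalence of norms on such polynomials.

Now write $v=U/P$, where $U=p(D)F$ and $F\in\Fock^r$, and let $U_l:=\db^{\,l}U$. By \eqref{eq:P} we have $\abs{\db v}\leq\abs{U_1/P}+\abs v$ on $B_z$. Applying the case $l=0$ of \eqref{eq:interior} to $U$ and to $U_1$, we get
\[
 v^*\leq C\Av\bigl(\abs v+\abs{U_1/P}\bigr).
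\]
In view of \eqref{eq:average} and \eqref{eq:theta}, it remains to prove
\begin{equation}
 \norm{\theta(\abs{U_1/P})}_{>R_0}\leq C\norm{\theta(\abs v)}_2.
 \label{eq:U1}
\end{equation}
This is trivial for $k=0$, so let $k\geq1$ and set
\[
 y:=\ee^{-\abs z^2/2}\Bigl(\sum_{l=1}^k\abs{U_l}^2\Bigr)^{1/2},
 \qquad y_0:=\ee^{-\abs z^2/2}\abs U=W\abs v.
\]

From $\db D=D\db-1$ we get $U_l=(-1)^lp^{(l)}(D)F$, and in particular $U_{k+1}=0$. The polynomials $p,p',\dots,p^{(k)}$ span all polynomials of degree at most $k$. Hence, for $1\leq l\leq k$, the function $DU_l$ is a fixed linear combination of $U_0,\dots,U_k$. The identity
\[
 \partial\bigl(\ee^{-\abs z^2}\abs{U_l}^2\bigr)
 =\ee^{-\abs z^2}\bigl(\ip{DU_l}{U_l}+\ip{U_l}{U_{l+1}}\bigr)
\]
therefore gives $\abs{\nabla(y^2)}\leq Cy(y+y_0)$. Apply Gronwall's inequality to $(y^2+\varepsilon)^{1/2}$ along a segment and let $\varepsilon\to0$. This yields
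\begin{equation}
 y(z)\leq Cy(\zeta)+C\int_{[z,\zeta]}y_0\dd s,\qquad\abs{z-\zeta}\leq1.
 \label{eq:gronwall}
\end{equation}
Also, \eqref{eq:interior} applies at the origin to the function $\eta\mapsto U(\zeta+\eta)\ee^{-\overline\zeta\eta-\abs\zeta^2/2}$, whose modulus is $y_0(\zeta+\eta)\ee^{\abs\eta^2/2}$. It gives
\begin{equation}
 y(\zeta)\leq C\int_{B(\zeta,1/4)}y_0\dd A.
 \label{eq:unit}
\end{equation}

Let $\abs z>R_0$, put $z':=z+z/(2\abs z)$, and let $\Gamma_z$ be the closed disc with center $z'$ and radius $1/2$. We average \eqref{eq:gronwall} over $\zeta\in B(z',1/4)$, using \eqref{eq:unit} for the first term and polar coordinates about $z$ for the second. The result is
\[
 \Bigl\lvert\frac{U_1(z)}{P(z)}\Bigr\rvert\leq\frac{y(z)}{W(z)}
 \leq C\int_{\Gamma_z}\frac{W(\zeta)}{W(z)}\,\abs{v(\zeta)}\,\frac{\mathrm dA(\zeta)}{\abs{\zeta-z}}.
\]
Every $\zeta\in\Gamma_z$ has $\abs\zeta\geq\abs z$, and so $W(\zeta)/W(z)\leq2$. The measure $\mathrm dA(\zeta)/\abs{\zeta-z}$ on $\Gamma_z$ has a finite mass that does not depend on $z$. Jensen's inequality and \eqref{eq:theta} thus give
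\[
 W(z)\,\theta\bigl(\abs{U_1(z)/P(z)}\bigr)
 \leq C\int_{\abs{\zeta-z}\leq1}W(\zeta)\,\theta(\abs{v(\zeta)})\,\frac{\mathrm dA(\zeta)}{\abs{\zeta-z}},
\]
and \eqref{eq:U1} follows from Young's convolution inequality.
\end{proof}

For holomorphic functions we have the following local estimates.

\begin{lemma}\label{lem:disc}
Let $G\colon B\to\C^r$ be bounded and holomorphic on a disc $B$ with center $z$, and let $\zeta$ lie in the closed concentric disc of half the radius. Then, with an absolute constant $C$,
\[
 \Theta\bigl(\abs{G(\zeta)-G(z)}\bigr)\leq\frac C{A(B)}\int_B\bigl\lvert\abs G-1\bigr\rvert\dd A.
\]
If $r=1$, then also $\abs{G(\zeta)-G(z)}\leq CA(B)^{-1}\int_B\abs{\re G}\dd A$.
\end{lemma}

\begin{proof}
We may take $B$ to be the unit disc. Write $G(\zeta)=\sum_lc_l\zeta^l$, and let $\varepsilon$ be the average of $\abs{\abs G-1}$ over $B$. By subharmonicity, $\abs G\leq C(1+\varepsilon)$ on $B(0,3/4)$. So the integral of $\abs{\abs G^2-1}$ over that disc is at most $C\varepsilon(1+\varepsilon)$. The average of $\abs G^2$ over $B(0,t)$ is $\sum_l\abs{c_l}^2t^{2l}/(l+1)$. Subtracting its values at $t=3/4$ and $t=1/2$, we find
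\[
 \sum_{l\geq1}\frac{\abs{c_l}^2}{l+1}\Bigl(\frac34\Bigr)^{2l}\leq C\varepsilon(1+\varepsilon).
\]
By Cauchy--Schwarz, $\abs{G(\zeta)-G(0)}^2\leq C\varepsilon(1+\varepsilon)$ for $\abs\zeta\leq1/2$. The first claim follows from $\Theta(t)\leq\min(t,t^2)$. For the second, note that for $l\geq1$ the average of $2\overline\zeta^{\,l}\re G$ over $B$ is $c_l/(l+1)$, and sum the Taylor series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stft}]
Let $R\geq R_0+1$ be a parameter. For $\abs z>R$, define
\[
 \sigma(z):=z\sqrt{1-4/\abs z^2}.
\]
This map is injective and preserves area. It satisfies $\abs{\sigma(z)}^2=\abs z^2-4$ and $\abs{\sigma(z)-z}\leq4/\abs z$. By \eqref{eq:P} we have $W(z)^2\leq2\ee^{-4}W(\sigma(z))^2$, and therefore
\begin{equation}
 \norm{\phi\circ\sigma}_{>R}\leq\tfrac14\norm\phi_2,\qquad\phi\in L^2(\mu).
 \label{eq:shift}
\end{equation}
For $v\in E^r$ and $\abs z>R$, we use the Cauchy transform
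\[
 Q_zv(\zeta):=\frac1\pi\int_{B_z}\frac{\db v(\eta)}{\zeta-\eta}\dd A(\eta).
\]
The function $v-Q_zv$ is holomorphic on $B_z$, and
\begin{equation}
 \sup_{B_z}\abs{Q_zv}\leq\frac{16}R\,v^*(z)\leq v^*(z).
 \label{eq:cauchy}
\end{equation}
In each of the next two steps, the constants are independent of $R$ until $R$ is chosen.

\smallskip
\emph{Step 1: condition \eqref{eq:L}.} Let $u\in E$. Lemma~\ref{lem:disc}, applied to $u-Q_zu$, gives
\[
 \abs{u(z)-u(\sigma(z))}\leq C\Av(\abs{\re u})(z)+CR^{-1}u^*(z),\qquad\abs z>R.
\]
By \eqref{eq:shift}, \eqref{eq:average} and Lemma~\ref{lem:dbar},
\[
 \norm u_{>R}\leq C\norm{\re u}_2+\bigl(\tfrac14+CR^{-1}\bigr)\norm u_2.
\]
Choosing $R$ large, we obtain
\begin{equation}
 \norm u_2\leq C\norm{\re u}_2+C\norm u_{\leq R}.
 \label{eq:L-tail}
\end{equation}
If \eqref{eq:L} failed, there would be unit vectors $u_i\in E$ of mean zero with $\norm{\re u_i}_2\to0$ and $u_i\to u$ weakly. Then $\E u=0$ and $\re u=0$, so $u=0$ by \eqref{eq:Xu} and Lemma~\ref{lem:soft}. The same lemma gives $\norm{u_i}_{\leq R}\to0$, which contradicts \eqref{eq:L-tail}.

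\smallskip
\emph{Step 2: condition \eqref{eq:V}.} Let $H\in E^r$ with $\delta\leq1$, in the notation \eqref{eq:notation}, and put $N:=\norm{\Theta(\abs v)}_2$. We first claim that
\begin{equation}
 \norm v_2^2+\abs\beta+\norm u_2\leq C(\delta+N).
 \label{eq:apriori}
\end{equation}
Indeed, $\norm v_2^2=\E[\Theta(\abs v)(1+\abs v)]\leq3N$, and integrating \eqref{eq:expand} gives $\abs\beta\leq3\delta+3N$. Where $\abs v\leq1$, the identity \eqref{eq:expand} gives
\[
 2\abs{\re u}\leq4\bigl\lvert\abs H-1\bigr\rvert+\abs\beta+2\Theta(\abs v).
\]
Where $\abs v>1$, we have $\abs u\leq2\abs v\leq4\Theta(\abs v)$. So $\norm{\re u}_2\leq C(\delta+N)$, and Step~1 completes the proof of \eqref{eq:apriori}.

Take a new parameter $R$. Fix $\abs z>R$, and write $Q:=Q_zv$ and $G:=H-Q$. Then $G$ is holomorphic on $B_z$ and $\ip Qa=Q_zu$. On $B_z$ we have
\[
 \bigl\lvert\abs G-1\bigr\rvert
 \leq4\bigl\lvert\abs H-1\bigr\rvert+2\abs{Q_zu}+2\abs Q\min(1,\abs v+\abs Q).
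\]
Where $\abs v+\abs Q\geq1$, this is the triangle inequality. Elsewhere $\abs H\leq3$, and it follows from $\abs{\abs G-1}\leq\abs{\abs G^2-1}$ on expanding $\abs G^2=\abs H^2-2\re\ip Q{a+v}+\abs Q^2$.

By \eqref{eq:cauchy} and \eqref{eq:theta}, both $\abs Q\min(1,\abs v+\abs Q)$ and $\Theta(\abs Q)$ are at most $CR^{-1}\Theta(v^*(z))$ on $B_z$. Lemma~\ref{lem:disc} therefore gives
\[
 \Theta\bigl(\abs{v(z)-v(\sigma(z))}\bigr)
 \leq C\Av\bigl(\abs{\abs H-1}\bigr)(z)+CR^{-1}\bigl(u^*(z)+\Theta(v^*(z))\bigr).
\]
We combine this with $\Theta(\abs v)\leq2\Theta(\abs{v-v\circ\sigma})+2\Theta(\abs{v\circ\sigma})$. Using \eqref{eq:shift}, \eqref{eq:average}, Lemma~\ref{lem:dbar} and \eqref{eq:apriori}, we get
\[
 \norm{\Theta(\abs v)}_{>R}\leq C\delta+\bigl(\tfrac12+CR^{-1}\bigr)N.
\]
Choose $R$ large, and use \eqref{eq:pointwise} on $\{\abs z\leq R\}$. This gives
\begin{equation}
 N\leq C\bigl(\delta+\abs\beta+\norm u_{\leq R}\bigr).
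 \label{eq:V-tail}
\end{equation}

Suppose that \eqref{eq:V} fails. Then there are $H^{(i)}\in E^{r_i}$ whose associated quantities satisfy $\delta_i\leq1$, $N_i>0$ and $\delta_i/N_i\to0$. By \eqref{eq:ZH} and \eqref{eq:apriori}, the operators $Z_i:=Z_{H^{(i)}}/N_i$ are bounded in trace norm. Along a subsequence they converge weak-$*$ to a Hermitian trace class operator $Z$.

By \eqref{eq:evaluation}, evaluation at a point $z$ with $P(z)\neq0$ is represented by some $\kappa_z\in E$, and $\widetilde X(z)=\ip{X\kappa_z}{\kappa_z}$ for trace class $X$. Hence $\widetilde{Z_i}\to\widetilde Z$ almost everywhere. On the other hand, $\norm{\widetilde{Z_i}}_1\leq3\delta_i/N_i\to0$. So $\widetilde Z=0$, and $Z=0$ by Lemma~\ref{lem:soft}. It follows that
\[
 Z_i1=\frac{\beta_i+u_i}{N_i}\longrightarrow0\qquad\text{weakly in }E.
\]
Pairing with $1$ gives $\beta_i/N_i\to0$. Then $u_i/N_i\to0$ weakly, and Lemma~\ref{lem:soft} gives $\norm{u_i}_{\leq R}/N_i\to0$. This contradicts \eqref{eq:V-tail}.

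\smallskip
\emph{Step 3: tensorization.} Let $f$ and $g$ now be the tensor products in the statement, and let $E_j$ be the space associated with $(f_j,g_j)$. By Steps~1 and~2, it satisfies \eqref{eq:L} and \eqref{eq:V} with some constant $K(f_j,g_j)\geq1$. The map $h\mapsto V_gh/V_gf$ is unitary from $L^2(\R^d)$ onto $E_1\otimes\dots\otimes E_d$, and it sends $f$ to $1$. Thus \eqref{eq:main-stability} is \eqref{eq:stft-stability} with the constant $C\max_jK(f_j,g_j)^2$.
\end{proof}

\section{Comments}

\subsection{Comparison to earlier work}

When $f$ and $g$ are Gaussian, $E$ is the Fock space, and \eqref{eq:BR} is the case $n=1$, $h=F^2$ of \eqref{eq:main}. Compared with \cite[Theorem~1.5]{BDPRT}, Theorem~\ref{thm:stft} removes the dependence on the dimension and allows any finite Hermite expansion as a factor of the window. That theorem also covers finite Hermite expansions $f$ which are not tensor products, and ours does not. Our one-dimensional constants come from compactness and are not explicit. The passage to $d$ dimensions is quantitative.

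Stable phrase retrieval on linear spans of independent random variables is studied in \cite{CPT,ADRT}. Those results concern polynomials of degree one and are uniform over the base point. Corollary~\ref{cor:random} concerns one base point and polynomials of arbitrary degree. Uniqueness for tensor products of quantum measurements is studied in \cite{CHST}.

In Corollary~\ref{cor:frames} the constant can also be independent of the dimensions of the factors. If $\varphi$ is a standard complex Gaussian vector in $\C^q$, then $\ip{X\varphi}\varphi$ is a combination of independent exponential variables of mean one, whose coefficients are the eigenvalues of $X$. Such a variable has $L^1$ distance $\log2$ from the constants. Conditioning on all but one of them gives \eqref{eq:IC} with $\Lambda=1/\log2$ for every $q$.

\subsection{The limits of tensorization}\label{sec:limits}

\emph{The scalars must be complex.} Let $\xi_j$ be independent real standard Gaussians. The real span of $1$ and $\xi_1$ satisfies the real versions of \eqref{eq:L} and \eqref{eq:V}, by the proof of Lemma~\ref{lem:IC}. Put $G_n=n^{-1/2}\sum_{j\leq n}\xi_j$. The multi-affine part of the $l$th normalized Hermite polynomial of $G_n$ has squared norm $l!\binom nl n^{-l}$, which tends to $1$. Hence $\operatorname{sgn}G_n$ is at $L^2$ distance $o(1)$ from a real multi-affine polynomial. It has variance one and constant modulus, so no dimension-free bound holds. In the proof, the step that fails is the first claim of Lemma~\ref{lem:orthogonality}.

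\emph{The competitor must be scalar.} The function $H(z)=z/\sqrt n$ on $\C^n$ has its components in $\Fock^{\otimes n}$. It has mean zero, and $\norm{\abs H-1}_2\leq\norm{\abs H^2-1}_2=n^{-1/2}$. So \eqref{eq:V} does not itself tensorize, and Theorem~\ref{thm:main} cannot be proved by propagating its hypotheses from $n$ factors to $n+1$.

\emph{The base point cannot be arbitrary.} Let $T$ come from an informationally complete frame, let $f_1,f_2$ be orthonormal, and put $\rho:=\int\abs{Tf_1}\abs{Tf_2}\dd\nu<1$. The orthogonal tensors $f_\pm=f_1^{\otimes n}\pm f_2^{\otimes n}$ satisfy
\[
 \norm{\abs{T^{\otimes n}f_+}-\abs{T^{\otimes n}f_-}}_{L^2}^2\leq4\rho^n,
\]
because $(\abs{s+t}-\abs{s-t})^2\leq4\abs s\abs t$. The stability constant is thus exponentially large already at tensors of rank two. Superpositions of product states also underlie the lower bound for nonadaptive state certification in \cite{GHO}.

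We do not know whether \eqref{eq:V} can be replaced in Theorem~\ref{thm:main} by the scalar inequality \eqref{eq:S} for each factor.

\subsection{The Gaussian energy viewpoint}

The following heuristic explains the choice of $Y$ and $S$. In Gaussian space, the Clark--Ocone formula \cite{Nualart} writes the variance of a holomorphic $h$ as the mean of its derivative along an adapted vector field of type $(1,0)$. That derivative annihilates $\overline h$, so it can be read off from the derivative of $\abs h^2$. This is the role of the identity $\abs{\nabla\abs F^2}=\abs{(F^2)'}$ in \cite{BR}.

Our $Y$ is a discrete version of this derivative, and $S$ is a discrete Skorokhod integral. On a general product space the chain rule holds only up to the error $\mathcal E$ in \eqref{eq:ibp}. Approximate chain rules of this kind are familiar from Stein's method \cite{Chatterjee}, where one needs the influences of the variables to be small. Here Lemma~\ref{lem:influence} derives their smallness from that of $\norm{\abs h-1}_2$.

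\end{document}
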